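# The Exact Rate and Limit Law of Mode Estimation by Quick Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang (2017) bounded the error of Quick Shift's mode estimates through the uniform error of the kernel density estimator. We prove a smaller finite sample bound, under weaker assumptions and for peaks of any order. For the usual kernels we find the limit law of the error at every undersmoothing bandwidth for which Quick Shift is consistent, which shows that the bound has the exact order. These bandwidths include some at which the density estimator itself is inconsistent.

## 1 Introduction

Quick Shift (Vedaldi and Soatto, 2008) ranks the samples by a kernel density estimator (KDE) and links each one to the nearest higher-ranked sample within distance $\tau$. The trees of the resulting forest are the clusters, and their roots $\widehat{\mathcal M}$ estimate the modes $\mathcal M$ of the density. For quadratic peaks, Jiang (2017, Theorem 1) showed that with probability $1-1/n$ the number of roots is correct and
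$$d_H(\mathcal M,\widehat{\mathcal M})^2\lesssim(\log n)^{4/\rho}h^2+\sqrt{\frac{\log n}{nh^d}} .$$
Here $d_H$ is the Hausdorff distance, $h$ is the bandwidth and $\rho$ is the tail exponent of the kernel. The result requires $nh^d/\log n\to\infty$, Hölder continuity, and two conditions on the level sets.

We sharpen this bound. The new one needs neither Hölder continuity nor the level set conditions, and it has no factor $(\log n)^{4/\rho}$. At a fixed confidence level it gives the minimax rate with no logarithm. Under undersmoothing the logarithm moves to the denominator: for $h=n^{-a}$ with $1/(d+4)<a<1/d$, the squared error has order $1/\sqrt{nh^d\log n}$.

We then find the limit law of the undersmoothed roots. At a peak of shape $V$, the rescaled error has limiting density proportional to $e^{-V}$. At a smooth peak this is a normal law whose covariance is proportional to the inverse of the negative Hessian.

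Both results extend down to $h=n^{-1/d-o(1)}$, where a typical sample may have no other sample within one bandwidth. Below that range Quick Shift is inconsistent.

A uniform bound on the KDE cannot give these results. We compare instead the *largest* KDE values in two regions. The main tool is a differential inequality describing how the chance of a large value grows with the density.

## 2 Assumptions and Supporting Results

### 2.1 Setup

Let $X_1,\dots,X_n$, $n\ge3$, be i.i.d. with density $f$ on $\mathbb R^d$. Balls $B(x,r)$ are open and $\bar B(x,r)$ are closed. Put
$$m=nh^d,\qquad \widehat f_h(x)=\frac1m\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big).$$
We say that $X_i$ *outranks* $X_j$ if $\widehat f_h(X_i)>\widehat f_h(X_j)$, or if the values are equal and $i>j$.

> **Algorithm 1 (Quick Shift).** For each sample that is outranked by another within distance $\tau$, draw an edge to the nearest sample that outranks it. Let $\widehat{\mathcal M}$ be the set of roots, that is, of samples with no outgoing edge.

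Without a rule for ties, two tied samples on one peak would both be roots. For the Gaussian kernel, ties have probability zero.

**Assumption 1 (Continuity).** There is a compact set $\mathcal X$, equal to the closure of its interior, such that $f$ is continuous on $\mathcal X$ and zero elsewhere.

**Definition 1 ($\tau$-modes).** $\mathcal M_\tau$ is the set of $x\in\mathcal X$ that maximize $f$ on $B(x,\tau)$.

**Assumption 2 (No Borderline Modes).** Each $x_0\in\mathcal M_\tau$ is the unique maximizer of $f$ on $\bar B(x_0,\tau)$.

**Remark 1.** The points of $\mathcal M_\tau$ are then more than $\tau$ apart, so there are finitely many. If $f$ has finitely many local maxima and $\tau$ is small, as in Jiang's Theorem 1, then Assumption 2 holds and $\mathcal M_\tau=\mathcal M$.

### 2.2 KDE Bounds

Fix $\beta>0$, which will be the order of the peaks.

**Assumption 3 (Kernel).** $K(u)=k(|u|)$ with $k\ge0$ bounded and non-increasing, $\int K=1$, and $\int|u|^\beta K(u)\,du<\infty$.

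**Definition 2.** $K$ is *regular* if $k(2s)\le\kappa k(s)$ for some $\kappa<2^{-d-\beta}$ and all large $s$. It is *standard* if it has compact support, or if it is of *exponential type*, meaning $k(s)\propto\exp(-bs^\alpha)$ with $b,\alpha>0$.

Standard kernels are regular for every $\beta$. They include the Gaussian, exponential, uniform, triangular and Epanechnikov kernels.

Our rates are expressed through
$$\Lambda(\mu,p)=\frac p{\log(1+\sqrt{p/\mu})}.$$
The next lemma takes the place of a uniform KDE bound. It is proved in the appendix, as are the three theorems.

**Lemma 1 (Comparison of Two Regions).** *Let $f$ be bounded and let Assumption 3 hold. Suppose that $K$ is regular or that $m\ge\log n$. For every $C_0\ge1$ there is $C_1$, depending only on $C_0,K,\beta,\|f\|_\infty$, with the following property. Let $s,\epsilon\in(0,1]$, $a\ge1/C_0$ and a Borel set $A\subseteq B(y,C_0s)$ satisfy:*

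1. *$f\le a$ on $A+B(0,s)$, and $f\ge a+\epsilon$ on $B(y,2s)$;*
2. *for all $s'\ge s$, the oscillation of $f$ on $B(y,s')$ is at most $C_0\epsilon(s'/s)^\beta$.*

*If $t\ge1$, $s\ge C_1h$ and $\epsilon\,\Lambda(m,t+\log(s/h))\ge C_1t$, then with probability at least $1-C_1e^{-t}$ some sample in $B(y,s)$ outranks every sample in $A$.*

At fixed $m$ and $t$, the required gap $\epsilon$ shrinks as $s/h$ grows. With a uniform bound it would grow.

## 3 Mode Estimation

**Assumption 4 (Peaks of Order $\beta$).** There are $r_M,\check C,\hat C>0$ such that, for $x_0\in\mathcal M_\tau$ and $|x-x_0|\le r_M$,
$$\check C|x-x_0|^\beta\le f(x_0)-f(x)\le\hat C|x-x_0|^\beta .$$

A negative definite Hessian gives $\beta=2$. We measure undersmoothing by
$$L=\max\Big\{0,\ \log\frac1{nh^{d+2\beta}}\Big\}.$$

**Theorem 1 (Finite Sample Bound).** *Let Assumptions 1–4 hold, and suppose that $K$ is regular or that $nh^d\ge\log n$. There are $c_0,C>0$, depending only on $f,K,\tau,\beta$, such that the following holds for all $n\ge3$, $h>0$ and $t\ge1$. If*
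$$\varepsilon:=h^\beta+\frac t{L+t}\log\Big(1+\sqrt{\frac{L+t}{nh^d}}\Big)\le c_0,$$
*then with probability at least $1-e^{-t}$,*
$$|\widehat{\mathcal M}|=|\mathcal M_\tau|\qquad\text{and}\qquad d_H(\mathcal M_\tau,\widehat{\mathcal M})^\beta\le C\varepsilon .$$

**Remark 2.** We always have $\varepsilon\le h^\beta+\sqrt{t/(nh^d)}$. Taking $\beta=2$ and $t=\log n$ gives Jiang's bound without the factor $(\log n)^{4/\rho}$, for all the kernels and bandwidths he allows.

Taking $h\asymp n^{-1/(d+2\beta)}$ gives $d_H=O_P(n^{-1/(d+2\beta)})$. This is the minimax rate for a peak of order $\beta$ (Tsybakov, 1990; Arias-Castro, Qiao and Zheng, 2022).

For $\beta=2$, a regular kernel and fixed $t$, the theorem reads as follows.

| Bandwidth | Bound on $d_H^2$ |
|---|---|
| $h\ge n^{-1/(d+4)}$ | $h^2$ |
| $(\log n/n)^{1/d}\le h\le n^{-1/(d+4)}$ | $\big(nh^d(1+L)\big)^{-1/2}$ |
| $n^{-1/d-o(1)}\le h\le(\log n/n)^{1/d}$ | $\log\big(2\log n/(nh^d)\big)/\log n$ |

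## 4 Limit Law of the Mode Estimates

We now let $n\to\infty$ and consider bandwidths with
$$\liminf_{n\to\infty}\frac{\log(nh^d)}{\log n}\ge0. \tag{B}$$
Let $\psi(\theta)=\int(e^{\theta K(u)}-1)\,du$. For a mode $x_0$ and $L>0$, define $\theta_n>0$ and $\Gamma_n$ by
$$f(x_0)\,nh^d\,\big(\theta_n\psi'(\theta_n)-\psi(\theta_n)\big)=\frac{dL}{2\beta},\qquad\Gamma_n=f(x_0)\,nh^d\,\psi(\theta_n).$$
The solution is unique, since $\theta\psi'-\psi$ increases from $0$ to $\infty$.

**Theorem 2 (Limit Law).** *Let Assumptions 1–4 hold with a standard kernel. Let $x_0\in\mathcal M_\tau$ satisfy*
$$f(x_0+v)=f(x_0)\big(1-V(v)+o(|v|^\beta)\big)\qquad(v\to0),$$
*where $V$ is continuous and positively homogeneous of degree $\beta$. Let $\hat x$ be the root nearest to $x_0$. If $nh^{d+2\beta}\to0$ and (B) holds, then $\Gamma_n\asymp\Lambda(nh^d,L)\to\infty$, and*
$$\Gamma_n^{1/\beta}(\hat x-x_0)\ \text{ converges in distribution to the law with density }\ e^{-V}\Big/\!\int e^{-V}.$$

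The limit has no atom at zero. Hence, for fixed $t$, Theorem 1 gives the exact order of the error for each such density and bandwidth sequence.

**Remark 3.** Suppose that $f$ has a negative definite Hessian at $x_0$, and put $\Sigma=(-\nabla^2f(x_0))^{-1}$. The limit is then $N(0,f(x_0)\Sigma)$. The expansions of $\Gamma_n$ in the appendix give
$$(nh^dL)^{1/4}(\hat x-x_0)\Rightarrow N\Big(0,\ \sqrt{2f(x_0)/d}\;\|K\|_2\,\Sigma\Big)\qquad\text{if } nh^{d+4}\to0,\ nh^d/L\to\infty,$$
$$\sqrt{\frac{\log n}{\log\log n}}\,(\hat x-x_0)\Rightarrow N\big(0,f(x_0)\Sigma\big)\qquad\text{if } h=n^{-1/d}.$$

**Remark 4.** The term $h^\beta$ in Theorem 1 is also needed. If $h\to0$ and $nh^{d+2\beta}\to\infty$, then $(\hat x-x_0)/h$ approaches the set of minimizers of $K*V$ in probability. For $V(v)=|v|^2+(v_1)_+^2$ this set excludes the origin.

## 5 Range of Consistent Bandwidths

Theorem 2 omits no undersmoothing bandwidth at which the modes are recovered. The next result needs no assumption on the shape of the peaks.

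**Theorem 3.** *Let Assumptions 1–3 hold with a standard kernel, and let $h\to0$. Then $d_H(\mathcal M_\tau,\widehat{\mathcal M})\to0$ in probability if and only if (B) holds. In that case $P(|\widehat{\mathcal M}|=|\mathcal M_\tau|)\to1$. Condition (B) remains sufficient for every regular kernel.*

## 6 Related Works

**Quick Shift and its relatives.** After Jiang (2017), related procedures were analyzed by Jiang, Jang and Kpotufe (2018), Verdinelli and Wasserman (2018), and Zhang and Chen (2026). These analyses use uniform accuracy of the density estimator. For a gradient-guided variant, Zhang and Chen obtain the mode error $O_P((\log n/n)^{1/d}+\|\widehat f-f\|_\infty^{1/2})$. They also obtain a faster rate from three derivatives of $f$ and an accurate gradient estimate, and we claim no improvement in that setting.

**Mode Estimation.** Dasgupta and Kpotufe (2014) and Henneuse (2024) recover several modes by other methods, with logarithmic factors in the rate. Arias-Castro, Qiao and Zheng (2022) attain $n^{-1/(d+2\beta)}$ for the global mode with histograms. Summing over shells around the mode, as we do, is a standard device that they also use. Their single-bandwidth bound is informative only when $nh^{d+2\beta}\gtrsim1$.

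The classical limit laws for kernel modes (Parzen, 1962; Chernoff, 1964; Eddy, 1980; Romano, 1988) and for the best sample point (Abraham, Biau and Cadre, 2004) concern smooth peaks and larger bandwidths than Theorem 2.

**Scan Statistics.** McDiarmid and Müller (2011) found the first-order size of the maximum of a kernel sum. The rate function $\theta\psi'-\psi$ comes from that large deviation problem.

For the uniform kernel, the top-ranked sample is a vertex of maximum degree in a random geometric graph (Penrose, 2003). Otsuka (2026a,b) proves limit theorems for this degree and its threshold radius, including for non-uniform densities, and studies the configurations attaining it. The uniform-kernel case of Theorem 2 is closely related to that work.

Differentiating in the intensity (the Margulis–Russo method), the Harris inequality and sprinkling are ideas from percolation theory. The blocking argument is standard in extreme value theory.

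## 7 Conclusion

For standard kernels, Theorems 1–3 determine when undersmoothed Quick Shift finds the modes, how fast it does so, and with what limiting error. The optimal bandwidth gives the minimax rate with no logarithmic loss. We have not treated the limit law for polynomially decaying kernels, or a parameter $\tau$ that shrinks with $n$.

## Appendix

### Supporting Proofs

Constants $c,C>0$ may change from line to line, and $v_d$ is the volume of the unit ball. The function $\Lambda$ increases in both arguments. Concavity of $\log(1+y)$ and the bounds $y/(1+y)\le\log(1+y)\le y$ give, for $j\ge1$,
$$\Lambda(j\mu,p)\le\sqrt j\,\Lambda(\mu,p)\le\Lambda(\mu,jp)\le j\,\Lambda(\mu,p), \tag{1}$$
$$\sqrt{\mu p}\le\Lambda(\mu,p)\le\sqrt{\mu p}+p=\sqrt{\mu p}\;e^{p/\Lambda(\mu,p)}. \tag{2}$$

**Lemma 2.** *Let $\Pi$ be a Poisson process or an i.i.d. sample, and let $E\Pi(W)\le\mu$. For $p\ge1$, with the supremum taken over all balls,*
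$$\big\|\sup_B|\Pi(B\cap W)-E\Pi(B\cap W)|\big\|_p\le C\Lambda(\mu,p).$$

*Proof.* Write $N=\Pi(W)$, $\Lambda=\Lambda(\mu,p)$ and $\theta=p/\Lambda$. In both cases
$$\log Ee^{\pm\theta(N-EN)}\le\mu(e^\theta-1-\theta)\le\mu(e^\theta-1)^2/2=p/2.$$
Since $|x|^p\le(p/e\theta)^pe^{\theta|x|}$, we get $\|N-EN\|_p\le2\Lambda$.

Given $N$, the points in $W$ are i.i.d. with some law $P_W$. Let $Y=\sup_B|\Pi(B\cap W)-NP_W(B)|$, so that $Y\le N$. Balls form a VC class, so $E[Y\mid N]\le C\sqrt N$ (Vershynin, 2018, Theorem 8.3.23). The bounded differences inequality then gives $E[Y^p\mid N]\le(C\sqrt{Np})^p$. Hence
$$\|Y\|_p\le C\min\{\|N\|_p,\sqrt{p\|N\|_p}\}.$$
By (2), the first term is $O(\Lambda)$ if $\mu\le p$, and the second is $O(\Lambda)$ if $\mu\ge p$. ∎

**Scores.** Almost surely, the ranking is unchanged if we multiply $k$ by a constant or alter it at countably many radii. The value of $\Gamma_n$ is also unchanged. So we may assume $k(s)=\nu((s,\infty))$, where $\nu$ is a probability measure on $(0,\infty)$ with $\int\rho^{d+\beta}d\nu<\infty$.

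In *rescaled units* we divide all lengths by $h$, so the sample has intensity $mf(hx)$. The score of a configuration $\Pi$ at $x$ is
$$S(x)=\int\Pi(B(x,\rho))\,d\nu(\rho)=S_D(x)+T_D(x),$$
where $S_D$ collects the radii $\rho\le D$ and $T_D$ the others. For the sample, $S$ is proportional to the KDE. The kernel $K_D$ of $S_D$ has profile $k_D=(k-k(D))_+\le1$. Put $\omega_j=\int_{\rho>D}\rho^{d+j}d\nu$.

Suppose the intensity is at most $Cm$ and $A$ has diameter at most $Ce^p$. Cover $A$ by $Ce^{dp}$ unit cubes and apply Lemma 2 to the $\rho$-neighborhood of each. Taking a maximum over that many variables costs a constant factor in $L^p$. By (1) and Minkowski's inequality, for any interval $I$ of radii,
$$\Big\|\sup_{x\in A}\Big|\int_I(\Pi-E\Pi)(B(x,\rho))\,d\nu\Big|\Big\|_p\le C\Lambda(m,p)\int_I(1+\rho)^{d/2}d\nu. \tag{3}$$
With probability at least $1-e^{-p}$, the supremum is at most $e$ times the right side.

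**Coupling.** By exchangeability we may break ties with independent uniform marks $U_x$ and rank by $(S(x),U_x)$ in lexicographic order.

Take a marked unit-rate Poisson process of points $(x,\ell)\in\mathbb R^d\times(0,\infty)$. Let $\Pi_\lambda$ consist of the $x$ with $\ell\le\lambda$, so that it is homogeneous with intensity $\lambda$. The $n$ points with the smallest values of $\ell/(h^df(hx))$ form the rescaled sample. Thus
$$\text{sample}=\{x:\ell\le G\,mf(hx)\},\qquad P(|G-1|>\eta)\le2e^{-n\eta^2/4}\quad(\eta\le1), \tag{4}$$
where $nG$ has the Gamma$(n,1)$ law.

**Blocks.** Let $H\ge D$. A *block* is a translate of $Q=[-H/2,H/2]^d$. Its *window* is the corresponding translate of $W=[-H/2-D,H/2+D]^d$.

A point $x$ of a configuration *exceeds* $z=(u,u')$ if $(S_D(x),U_x)>z$. We write $z+g$ for $(u+g,u')$. Let $F$ be the event that some point of $\Pi_\lambda\cap Q$ exceeds $z$, and put
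$$q_\lambda(z)=P(F),\qquad N=\Pi_\lambda(W),\qquad\bar S_\lambda=\lambda\textstyle\int K_D.$$
The event $F$ is increasing and depends only on the points in $W$.

As $z$ varies, $q_\lambda(z)$ takes every value strictly between $0$ and $P(\Pi_\lambda\cap Q\ne\emptyset)$. To see this, take $u$ to be a quantile of the top score and then vary $u'$.

**Lemma 3 (Growth in the Intensity).** *With $M=\sup_{x\in Q}S_D(x)$,*
$$\frac{d\log q_\lambda(z)}{d\log\lambda}=E[N\mid F]-EN\ \ge\ u-EM.$$

*Proof.* The probability $P(F\mid N=j)$ does not depend on $\lambda$. Differentiating the Poisson weights gives the equality.

Adding a point in $W$ raises $N$ by one and $M$ by at most one, so $N-M$ is increasing. Increasing square-integrable functions of a Poisson process have non-negative covariance (the Harris inequality; Last and Penrose, 2017, Theorem 20.4). Hence $E[N-M\mid F]\ge E[N-M]$. Finally, $M\ge u$ on $F$. ∎

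**Lemma 4 (Rare Levels Are High).** *For $\eta\in(0,1)$ there is $C_\eta\ge1$ such that, if $D\ge C_\eta$, $\ell\ge C_\eta(1+\sqrt\lambda)$ and $u\le\bar S_\lambda+(1-\eta)\ell$, then*
$$\log(1/q_\lambda(z))\le(1+\eta)\big(1+\ell\log(1+C_\eta\ell/\lambda)\big).$$
*Consequently, if $D$, $p$ and $\Lambda(\lambda,p)$ are at least $C$ and $q_\lambda(z)\le e^{-p}$, then $u\ge\bar S_\lambda+c\Lambda(\lambda,p)$.*

*Proof.* For large $D$ there is a fixed small ball $W_0\subset Q$ with $K_D(x-x')\ge1-\eta/2$ for $x,x'\in W_0$. Let $P'$ be the law obtained by adding two independent homogeneous Poisson processes on $W_0$, with mean counts $\eta\ell/4$ and $(1-\eta/4)\ell$.

The first added process is non-empty with probability $1-e^{-\eta\ell/4}$. Condition on it and pick one of its points. The other two processes give that point a score with mean at least $\bar S_\lambda+(1-3\eta/4)\ell$ and variance at most $C\lambda+\ell$. By Chebyshev's inequality, $P'(F)\ge1/(1+\eta)$ if $C_\eta$ is large.

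With $\mu=\lambda|W_0|$, we have
$$\mathrm{KL}(P'\|P)=(\mu+\ell)\log(1+\ell/\mu)-\ell\le\ell\log(1+\ell/\mu).$$
The first claim now follows from $P'(F)\log(1/P(F))\le\mathrm{KL}(P'\|P)+\log2$.

For the second claim, take $\eta=1/2$ and $\ell=2c\Lambda(\lambda,p)$. Put $y=\sqrt{p/\lambda}$. By (2), $\ell/\lambda\le y+y^2$, so $\log(1+C_\eta\ell/\lambda)\le2C_\eta\log(1+y)$. If $u\le\bar S_\lambda+\ell/2$, then $\log(1/q_\lambda(z))\le\frac32(1+4cC_\eta p)$. This is less than $p$ for small $c$, a contradiction. ∎

**Proof of Lemma 1.** Work in rescaled units, keeping the names $A$ and $y$. Put $R=s/h$, $p=t+\log R$ and $\Lambda=\Lambda(m,p)$. The constant $C_1$ is chosen last. Note that $R,\Lambda\ge C_1$.

For $x\in A$, $x'\in B(y,R)$ and $\rho>0$, the sample $\Pi$ satisfies
$$E\Pi(B(x',\rho))-E\Pi(B(x,\rho))\ge v_dm\epsilon\rho^d\big(1-C(\rho/R)^\beta\big). \tag{5}$$
This follows from hypothesis 1 when $\rho\le R$, and from hypothesis 2 when $\rho>R$.

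*Case 1: $t\ge\log R$.* Here $p\le2t$, so $\epsilon\Lambda\ge C_1t$ implies $\sqrt{p/m}\le4\epsilon/C_1$. By (2), $\Lambda\le8m\epsilon/C_1$.

By (5), $ES(x')-ES(x)\ge cm\epsilon$. By (3), $|S-ES|\le C\Lambda$ throughout $B(y,C_0R)$ with probability at least $1-e^{-t}$. The ball $B(y,R)$ is empty with probability at most $e^{-cm}\le e^{-t}$. The claim follows for large $C_1$.

*Case 2: $t<\log R$.* Take $H=D=e^{\gamma p}$, where the constant $\gamma\le1/8$ is fixed below. Then $D\le R^{1/4}$. By (2), $\Lambda^2/m\le pe^{2p/C_1}\le D^{1/4}$ for large $C_1$. Since $1/\Lambda\le\epsilon\le1$ and $n\ge mR^d$, it follows that
$$\Lambda\le m\epsilon D^{1/4},\qquad mD^d\ge D^{3/4},\qquad n\epsilon^2\ge R^{1/2}. \tag{6}$$

Put $\lambda_i=m(a+i\epsilon/4)$. By (4) and (6), outside an event of probability $2e^{-t}$, the sample is contained in $\Pi_{\lambda_1}$ on $A+B(0,R)$ and contains $\Pi_{\lambda_3}$ on $B(y,2R)$.

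*The truncated score.* The ball $B(y,R)$ contains $J\asymp(R/D)^d$ disjoint windows. By (6) we can choose $z$ with $q_{\lambda_2}(z)=t/J$, and $t/J\le R^{-1/2}\le e^{-p/4}$. By independence, with probability at least $1-e^{-t}$ some point $x'$ of $\Pi_{\lambda_2}$ in these blocks exceeds $z$.

Lemma 4 gives $u\ge\bar S_{\lambda_2}+c\Lambda$. For every $\lambda\le\lambda_2$, (3) and (1) give
$$EM\le\bar S_{\lambda_2}+C\Lambda(m,\gamma p)\le\bar S_{\lambda_2}+C\sqrt\gamma\,\Lambda.$$
These constants do not depend on $\gamma$. Fix $\gamma$ so small that $u-EM\ge c\Lambda/2$. Integrating Lemma 3 from $\lambda_1$ to $\lambda_2$ yields
$$q_{\lambda_1}(z)\le(t/J)\,e^{-c\epsilon\Lambda}\le(t/J)\,e^{-2t}.$$
The set $A$ is covered by $CJ$ blocks whose windows lie in $A+B(0,R)$. So with probability at least $1-Ce^{-t}$, the sample $x'$ exceeds $z$ and no sample in $A$ does.

*The remaining score.* By (3) and (6), with probability at least $1-e^{-t}$,
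$$|T_D-ET_D|\le C\Lambda D^{-d/2}\omega_0\le Cm\epsilon D^{-1/4}\omega_0\quad\text{on }B(y,C_0R).$$
Together with (5), this gives for all $x\in A$
$$T_D(x')-T_D(x)\ge v_dm\epsilon\big(\omega_0/2-CR^{-\beta}\omega_\beta\big). \tag{7}$$

If $K$ is regular, then
$$\omega_\beta\le\sum_{j\ge0}(2^{j+1}D)^{d+\beta}k(2^jD)\le CD^{d+\beta}k(D)\le CD^\beta\omega_0.$$
So the right side of (7) is non-negative, and $x'$ outranks every sample in $A$.

If instead $m\ge\log n$, then $R\le n$, so $p\le2m$, $\Lambda\le4m$ and $m\epsilon\ge C_1t/4$. The process $\Pi_{\lambda_3}\setminus\Pi_{\lambda_2}$ is independent of $\Pi_{\lambda_2}$. Except with probability $e^{-cm\epsilon}\le e^{-t}$, it has at least $cm\epsilon$ points in the set $\{K_D(\cdot-x')\ge1/2\}$. These raise $S_D(x')$ by at least $cm\epsilon/2$. For large $C_1$ this outweighs the possible deficit $Cm\epsilon R^{-\beta}$ in (7). ∎

### Mode Estimation Proofs

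This subsection uses the original units.

**Lemma 5.** *Let Assumptions 1–3 hold, with $K$ regular or $m\ge\log n$. For each $r_0\in(0,\tau/2)$ there is $C$ with the following property. If $t\ge1$, $h\le1/C$ and $\Lambda(m,t+\log(1/h))\ge Ct$, then with probability at least $1-Ce^{-t}$ each ball $B(x_0,r_0)$, $x_0\in\mathcal M_\tau$, contains exactly one root, and there are no other roots.*

*Proof.* The density is upper semicontinuous. Suppose $f(y)>f(x)$. After an arbitrarily small move, $y$ is interior to $\mathcal X$. Choose $a$ and $\epsilon\le1$ with $f(x)<a<a+\epsilon<f(y)$. For every small $s$, Lemma 1 applies to $A=B(x,s)$ with some $C_0$. By (1), with probability at least $1-Ce^{-t}$, a sample in $B(y,s)$ outranks all samples in $B(x,s)$. We use this fact twice, each time with a finite subcover.

First, every $x$ in the compact set $\mathcal X\setminus\bigcup_{x_0}B(x_0,r_0)$ has such a $y$ with $|x-y|<\tau$. Taking $2s<\tau-|x-y|$ shows that this set contains no root.

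Second, fix $x_0\in\mathcal M_\tau$. By Assumption 2 and upper semicontinuity, $x_0$ is the unique maximizer on $\bar B(x_0,\tau+r_1)$ for some $r_1\in(0,r_0)$. For each $x\in\bar B(x_0,\tau+r_1)\setminus B(x_0,r_1)$ we can take $B(y,s)\subset B(x_0,r_1)$. So the top-ranked sample of $\bar B(x_0,\tau+r_1)$ lies in $B(x_0,r_1)$, and it is therefore a root.

Distinct roots are more than $\tau$ apart, which gives uniqueness. ∎

**Proof of Theorem 1.** It suffices to obtain probability $1-Ce^{-t}$, because replacing $t$ by $t+\log C$ changes $\varepsilon$ by a bounded factor.

Put $p=L+t$, so that $\varepsilon=h^\beta+t/\Lambda(m,p)$. For small $c_0$ we have $\Lambda(m,p)\ge8$. Let $s^\beta\ge\varepsilon$. If $L>0$, then (2) gives
$$(s/h)^{2\beta}\ge\frac1{h^{2\beta}\Lambda(m,p)^2}\ge\frac{e^L}{pe^{p/4}}\ge e^{L-2p/3}.$$
Thus $p/3\le t+2\beta\log(s/h)$, and this also holds if $L=0$. By (1),
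$$\Lambda(m,t+\log(s/h))\ge ct/\varepsilon\qquad\text{whenever } s^\beta\ge\varepsilon. \tag{8}$$

Fix a small $r_0\le\min\{r_M,\tau,1\}/4$. By (8) with $s=1$, Lemma 5 applies when $c_0$ is small. It remains to exclude roots with $r\le|x-x_0|<r_0$, where $r^\beta=C_2\varepsilon$ and $C_2$ is large.

For each $j\ge0$ with $r_j=2^jr\le r_0$, apply Lemma 1 with $y=x_0$ and
$$A=\{r_j\le|x-x_0|<2r_j\},\quad s=c_1r_j,\quad\epsilon=\tfrac12\check C(r_j/2)^\beta,\quad a=f(x_0)-2\epsilon,$$
and with $t_j=2^{j\beta}t$ in place of $t$. Here $c_1\le1/2$ is a constant so small that $\hat C(2s)^\beta\le\epsilon$.

Assumption 4 gives hypothesis 1. Since $f$ is bounded, it also gives $|f(x)-f(x_0)|\le C|x-x_0|^\beta$ for all $x$, and hence hypothesis 2. The constant $C_0$ does not depend on $j$ or $C_2$. For large $C_2$ we have $s\ge C_1h$ and $s^\beta\ge\varepsilon$, and (8) gives
$$\epsilon\,\Lambda(m,t_j+\log(s/h))\ge cC_2t_j\ge C_1t_j.$$
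So, except with probability $C_1e^{-t_j}$, every sample in the shell is outranked by one within distance $3r_0<\tau$. Summing over $j$ and over the modes completes the proof. ∎

### Limit Law Proofs

Assume the hypotheses of Theorem 2 and use rescaled units, with $x_0=0$. Put
$$p=\frac{dL}{2\beta},\quad\lambda_0=mf(0),\quad\Lambda=\Lambda(m,p),\quad\xi=p+\frac pm,\quad D=(\log\xi)^{2/\alpha},\quad H=D^2,$$
where $\alpha=1$ for a compactly supported kernel. Then $p\to\infty$, and $\omega_\beta$ decays faster than any power of $1/\xi$.

When $m<1$ we have $p\ge\log n$. So (B) gives $\log\xi=o(p)$. Using (2) and the definition of $\Lambda$, we record
$$\log\xi=o(p),\qquad mp\le\Lambda^2\le2m\xi^2,\qquad\Lambda\ge p/\log\xi\to\infty. \tag{9}$$

**Expansions of $\Gamma_n$.** Define $\psi_D$ like $\psi$, with $K_D$ in place of $K$, and put $I_D=\theta\psi_D'-\psi_D$. For $\lambda\sim\lambda_0$ and $p'\sim p$, let $\theta$ solve $\lambda I_D(\theta)=p'$, and put $\Gamma=\lambda\psi_D(\theta)$. Along subsequences there are three cases.

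- If $p/\lambda\to0$, Taylor expansion gives $\theta\sim\sqrt{2p/\lambda}/\|K\|_2$ and $\Gamma\sim\lambda\theta\int K$.
- If $p/\lambda$ has a positive finite limit, then so does $\theta$, because $\psi_D\to\psi$ locally uniformly together with its derivatives.
- If $p/\lambda\to\infty$, then $\theta\to\infty$. Each of $\psi_D,\psi_D',\psi_D''$ is at least $c_\eta e^{(1-\eta)\theta}$, while the set $\{K_D\le1-2\eta\}$ contributes only $O(\theta e^{(1-2\eta)\theta})$. So the three are asymptotically equal and of size $e^{(1+o(1))\theta}$. Hence $\theta\sim\log(p/\lambda)$ and $\Gamma\sim p/\log(p/\lambda)$.

The same expansions hold with $D=\infty$. In all cases, therefore,
$$\Gamma\sim\Gamma_n\asymp\Lambda,\qquad\theta\asymp p/\Lambda,\qquad\lambda\theta^2\psi_D''(\theta)\asymp p(1+\theta). \tag{10}$$

**Lemma 6 (Exact Growth Rate).** *For any sequences $\lambda\sim\lambda_0$ and $z$ with $\log(1/q_\lambda(z))\sim p$,*
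$$\frac{d\log q_\lambda(z)}{d\log\lambda}\sim\Gamma_n.$$

*Proof.* Take $p'=\log(1/q_\lambda(z))$ in the definition of $\theta$ and $\Gamma$, and put $\mu=EN$. By Lemma 3 we must show that $E[N\mid F]-\mu\sim\Gamma$. For any variable $Y$, Jensen's inequality gives
$$E[Y\mid F]\le p'+\log Ee^Y. \tag{11}$$
Passing to subsequences, we consider two cases.

*Case 1: $m\le\sqrt p$.* Put $\vartheta=\log(p/m)\to\infty$. Then $\Gamma\sim p/\vartheta$. Also $|W|=e^{o(\vartheta)}$, because $\xi\le2e^{2\vartheta}$. Fix $\eta\in(0,1)$.

For $Y=(1-\eta)\vartheta N$ we have $\log Ee^Y\le Cp|W|e^{-\eta\vartheta}=o(p)$. So (11) gives $E[N\mid F]\le(1+o(1))\Gamma/(1-\eta)$.

For the lower bound, take $\ell=(1-\eta)p/\vartheta$ in Lemma 4, which is allowed by (9). The bound in that lemma is at most $(1-\eta^2+o(1))p<p'$. Hence $u>\bar S_\lambda+(1-\eta)^2p/\vartheta$. By (3) and (1),
$$EM\le\bar S_\lambda+C\Lambda(m,\log H)=\bar S_\lambda+o(\Gamma).$$
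Lemma 3 now gives $E[N\mid F]-\mu\ge((1-\eta)^2-o(1))\Gamma$. Let $\eta\to0$.

*Case 2: $m\ge\sqrt p$.* Let $\tilde O$ hide powers of $\log p$. Here $\xi\le2p$, so $H$ and $\theta$ are $\tilde O(1)$. Put $\sigma^2=\lambda\psi_D''(\theta)$. Then $\sigma\to\infty$, and by (10), $\theta\sigma\to\infty$ and $\theta\sigma=\tilde O(\sqrt p)$.

We first bound $u$ from below. Split $\Pi_\lambda$ into independent processes of intensities $1$ and $\lambda-1$. With probability at least $1/2$ the first has a point $x\in Q$. Let $Z$ be the truncated score of the second process at $x$.

Tilt the law of $Z$ by $e^{\theta'Z}$, where $\theta'=\theta-3/\sigma$. The tilted variance is at most $\sigma^2$, and the tilted mean is
$$(\lambda-1)\psi_D'(\theta')\ge(\lambda-1)\psi_D'(\theta)-3\sigma.$$
By Chebyshev's inequality under the tilted law,
$$P\big(Z\ge(\lambda-1)\psi_D'(\theta)-5\sigma\big)\ge\tfrac34\exp\big(-\lambda I_D(\theta')-2\theta\sigma\big).$$
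Since $I_D'=\theta\psi_D''$ and $0\le\psi_D'''\le\psi_D''$, we have $\lambda I_D(\theta')=p'-(3+o(1))\theta\sigma$. The probability above therefore exceeds $2e^{-p'}$, which forces $u\ge(\lambda-1)\psi_D'(\theta)-5\sigma$. Now $\lambda\theta\psi_D'(\theta)=p'+\Gamma$ and $(p'+\Gamma)/\lambda=O(\sqrt p)$. Thus
$$\theta u\ge p'+\Gamma-\tilde O(\sqrt p). \tag{12}$$

Next we discretize. Let $\delta=e^{-\sqrt p}$, and let $\mathcal N$ be a $\delta$-net of $Q$ with $\log|\mathcal N|=O(\sqrt p)$. Put
$$\Omega=\max_{x\in\mathcal N}\ \sup_{|x'-x|\le\delta}|S_D(x')-S_D(x)|.$$
The balls $B(x',\rho)$ and $B(x,\rho)$ agree outside a shell around $x$ of volume at most $C\delta(1+\rho)^d$, and they meet that shell in equal volumes. Applying Lemma 2 to the shells, as in (3), gives
$$E[\Omega\mid F]\le e\|\Omega\|_{p'}\le C\Lambda(m\delta,p).$$
If $m\le\delta^{-1/2}$, then $\Lambda(m\delta,p)\le4\sqrt p$. Otherwise $\theta\Lambda(m\delta,p)\le C\sqrt{p/m}\,(\sqrt{m\delta p}+p)\to0$. In both cases (12) gives
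$$E\big[\theta\max_{\mathcal N}S_D\,\big|\,F\big]\ge p'+\Gamma-\tilde O(\sqrt p).$$

Finally, apply (11) to $Y=\theta\max_{\mathcal N}S_D+\zeta N$ with $|\zeta|\le1$. The Poisson exponential formula gives
$$Ee^Y\le|\mathcal N|\exp\big(e^\zeta(\mu+\Gamma)-\mu\big).$$
Using $e^\zeta\le1+\zeta+\zeta^2$, we obtain
$$\zeta\big(E[N\mid F]-\mu-\Gamma\big)\le\tilde O(\sqrt p)+\zeta^2(\mu+\Gamma).$$
By (9), $(\mu+\Gamma)/\Gamma^2=\tilde O(1/p)$. The choices $\zeta=\pm p^{-1/4}\Gamma/(\mu+\Gamma)$ then give $|E[N\mid F]-\mu-\Gamma|\le\tilde O(p^{-1/4})\,\Gamma$. ∎

**Contraction.** To control $T_D$ for kernels of exponential type, we divide all coordinates by $1+\eta$, where $\eta\le1$. This maps $Q$ into itself and turns $\Pi_\lambda$ into a copy of $\Pi_{\lambda(1+\eta)^d}$. No term in the score of a point decreases. A neighbor at distance $s<D$ gives the gain
$$k\Big(\frac s{1+\eta}\Big)-k(s)\ge c\,\eta\,\min\{s,1\}^\alpha\,k\Big(\frac s{1+\eta}\Big). \tag{13}$$

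**Proof of Theorem 2.** Write $\Gamma=\Gamma_n$, $r=\Gamma^{-1/\beta}$, $R=r/h$ and $J=(R/H)^d$. By (9),
$$d\log R=\frac d{2\beta}\Big(L-\log\frac{\Gamma^2}m\Big)\sim p,\qquad\log J\sim p.$$
Fix $b_0\ge1$. We work in $B(0,b_0R)$, and constants may depend on $b_0$.

*Step 1: one block.* A block is non-empty with probability at least $c/\xi\gg1/J$. So for fixed $w>0$ we can choose $z_w=(u_w,u_w')$ with $q_{\lambda_0}(z_w)=w/J$.

Let $y$ range over a bounded interval containing $0$, and consider $y\mapsto\log(Jq_{\lambda_0e^{-y/\Gamma}}(z_w))$. Its value at $0$ is $\log w$. Wherever its absolute value is at most $\sqrt p$, its derivative is $-1+o(1)$. This is uniform, because Lemma 6 holds along all sequences. By continuity the function stays in that range, and
$$Jq_{\lambda_0e^{-y/\Gamma}}(z_w)\to we^{-y}\quad\text{uniformly for bounded } y. \tag{14}$$

*Step 2: the tail of the kernel.* Put $\bar T=v_d\lambda_0\omega_0$. On $B(0,b_0R)$ the sample satisfies
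$$|ET_D-\bar T|\le Cm\int_{\rho>D}\rho^d(r+h\rho)^\beta d\nu\le Cm\omega_\beta/\Gamma\le C\Gamma\omega_\beta.$$
By (3) with exponent $2p$, with probability tending to one we have $|T_D-\bar T|\le g:=C\Gamma\omega_\beta$ throughout this ball.

We claim that (14) also holds with $z_w\pm g$ in place of $z_w$. For compactly supported kernels $g=0$, so consider the exponential type. Let $\lambda\sim\lambda_0$, and let $z=(u,u')$ be $z_w$ or $z_w-g$. Lemma 4 gives $u\ge c(m+\Gamma)$.

Put $\delta=\xi^{-C_3}$ with $C_3$ a large constant. The Poisson tail bound and (9) show that a given ball of radius $2\delta$ contains $u/2$ or more points with probability at most $(C\delta)^{c\Gamma}\le e^{-3p}$. A $\delta$-net of $Q$ has $e^{o(p)}$ points. So, outside an event of probability $e^{-2p}$, any point of $Q$ that exceeds $z$ receives at least $u/2$ of its score from distances in $[\delta,D)$.

Contract with $\eta=1/(p\Gamma)$. By (13) and (9), the score of such a point gains at least
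$$c\eta\delta^\alpha u\ge c\,\Gamma\xi^{-3}\delta^\alpha>g.$$
Hence $q_\lambda(z)\le q_{\lambda(1+\eta)^d}(z+g)+e^{-2p}$. Since $\eta\Gamma\to0$ and $Je^{-2p}\to0$, the claim follows from (14) and monotonicity in $z$.

*Step 3: many blocks.* For a Jordan measurable set $A\subseteq B(0,b_0)$, put $\pi(A)=\int_Ae^{-V}$. Let $\mathcal E(A,w)$ be the event that no sample $x\in RA$ has $(S(x)-\bar T,U_x)>z_w$. We show that for disjoint $A_1,A_2$,
$$P\big(\mathcal E(A_1,w_1)\cap\mathcal E(A_2,w_2)\big)\to e^{-w_1\pi(A_1)-w_2\pi(A_2)}. \tag{15}$$

Tile space by windows. Since $\Gamma^2/n\le C\xi^2R^{-d}\to0$, (4) gives $G=1+o_P(1/\Gamma)$. Also $H=o(R)$. So, with probability tending to one, in each window centered at a point $Rv$ with $v$ bounded, the sample lies between two processes $\Pi_\lambda$ with
$$\lambda=\lambda_0\exp\big(-(V(v)\pm o(1))/\Gamma\big).$$
The $o(1)$ can be taken deterministic and uniform in $v$.

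By Step 2, the event that the corresponding block has a sample with $(S-\bar T,U)>z_w$ is then sandwiched between two events of probability $(we^{-V(v)}+o(1))/J$. These events are independent across windows. Taking products over the blocks inside $RA_1$ and $RA_2$, and passing to Riemann sums, gives the right side of (15).

The rest of $RA_1\cup RA_2$ is covered by $o((R/D)^d)$ cubes of side $D$, because $D=o(H)$. Let $q'$ be the probability that one such cube contains a point exceeding $z_w-g$ at intensity $\lambda_0e^{1/\Gamma}$. A block contains $c(H/D)^d$ such cubes with disjoint $D$-neighborhoods. Hence
$$1-(1-q')^{c(H/D)^d}=O(1/J),$$
so $q'=O((D/R)^d)$. The leftover cubes contribute $o(1)$, which proves (15).

*Step 4: the top sample.* Let $A_2=B(0,b_0)\setminus A_1$ and $\eta>0$. The level $z_w$ decreases in $w$, so the events
$$\big(\mathcal E(A_1,i\eta)\setminus\mathcal E(A_1,(i+1)\eta)\big)\cap\mathcal E(A_2,(i+1)\eta),\qquad 1\le i\le\eta^{-2},$$
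are disjoint. On each of them, the top-ranked sample of $B(0,b_0R)$ lies in $RA_1$. Add their limiting probabilities from (15) and let $\eta\to0$. This shows that the top-ranked sample lies in $RA_1$ with lower limiting probability at least
$$\int_0^\infty\pi(A_1)\,e^{-w\pi(B(0,b_0))}\,dw\ \ge\ \frac{\pi(A_1)}{\pi(\mathbb R^d)}.$$

By Theorem 1 and (10), $\hat x/r$ is tight. When $|\hat x|<b_0r\le\tau/2$, the root $\hat x$ is that top-ranked sample. Letting $b_0\to\infty$ gives
$$\liminf P(\hat x/r\in A_1)\ge\pi(A_1)/\pi(\mathbb R^d)$$
for every bounded Jordan measurable $A_1$. Every open set is an increasing union of such sets, so the portmanteau theorem completes the proof. ∎

**Proof of Remark 4.** Take $x_0=0$. By Theorem 1, $\hat x/h$ is tight. By (3), $S-ES=O_P(\sqrt m)=o_P(mh^\beta)$ uniformly on bounded rescaled sets. Dominated convergence for $ES$ then gives
$$\frac{\lambda_0\int K-S}{\lambda_0h^\beta}\to K*V$$
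locally uniformly, in probability. The limit is continuous and tends to infinity at infinity. The rescaled sample becomes dense because $m\to\infty$, so the root approaches the minimizers of $K*V$. In the example, $\partial_1(K*V)(0)=2\int K(u)(u_1)_+\,du>0$. ∎

### Bandwidth Range Proofs

**Proof of Theorem 3.** *Sufficiency.* Put $p=\log(1/h)\to\infty$. When $m<1$ we have $p\ge(\log n)/d$. So (B) gives $\log(1+\sqrt{p/m})=o(p)$, that is, $\Lambda(m,p)\to\infty$. Apply Lemma 5 with arbitrary fixed $r_0$ and $t$.

*Necessity.* If (B) fails, then $m\le n^{-2\gamma}$ along a subsequence, for some $\gamma\in(0,1/4]$. In rescaled units, define $H=D$ by $mD^d=n^{-\gamma}$. Then $D\ge n^{\gamma/d}$. Put $J=(hD)^{-d}=n^{1+\gamma}$.

For $\lambda,\lambda'\asymp m$, a window has mean count $O(n^{-\gamma})$. So $P(N>j)\le n^{-3}$ for some constant $j$. On $\{N\le j\}$, the likelihood ratio between the two intensities is bounded. Therefore
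$$q_\lambda(z)\le Cq_{\lambda'}(z)+n^{-3}\qquad\text{for all } z. \tag{16}$$

Fix $x_0\in\mathcal M_\tau$ and, in the original units, a ball $B_0\subset B(x_0,\tau/2)$ on which $f\ge a>0$. Put $\lambda_1=am/2$ and $\lambda_2=2\|f\|_\infty m$. At intensity $\lambda_2$, the block $Q$ contains two points less than $D$ apart with probability at least $cn^{-2\gamma}\gg1/J$. In particular we can choose $z$ with $q_{\lambda_2}(z)=1/J$.

Put $g=nk(D)$, so that $0\le T_D\le g$ for the sample. We claim that
$$q_{\lambda_1}(z+g)\ge c/J. \tag{17}$$
For a compactly supported kernel $g=0$, and (17) follows from (16).

For the exponential type we have $u>k_D(0)$, since otherwise every pair as above would exceed $z$. So a point exceeding $z$ has a neighbor at a distance $s<D$. Outside an event of probability $O(n^{-3})$, no two points of $W$ are within $n^{-3}$ of each other. By (13) with $\eta=1$, contraction then gains at least $cn^{-3\alpha}k(D/2)$. This exceeds $g$, because $D\ge n^{\gamma/d}$. Hence $q_{2^d\lambda_2}(z+g)\ge1/(2J)$, and (16) gives (17).

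The rescaled ball $B_0$ contains $cJ$ disjoint windows. By (4) and (17), some sample in $B_0$ exceeds $z+g$ with probability at least $c_2-o(1)$, for a constant $c_2>0$. On the other hand, for fixed $\delta$, some sample in $B(x_0,\delta)$ exceeds $z$ with probability at most $C\delta^d+o(1)$.

Choose $\delta<\tau/2$ with $C\delta^d\le c_2/2$. With probability at least $c_2/2-o(1)$, every sample in $B(x_0,\delta)$ is outranked by a sample in $B_0$. Then $B(x_0,\delta)$ contains no root, so $d_H(\mathcal M_\tau,\widehat{\mathcal M})\ge\delta$. ∎
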